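# A Short Proof of Piecewise Bilinearity for Finite Zero-Sum Games with Independent Types

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ponssard and Sorin showed that the value of a finite zero-sum game with incomplete information and independent types is a concave-convex, piecewise bilinear function of the two priors. This note gives a short proof of their theorem. It uses the minimax theorem and elementary linear algebra, and no result on the structure of linear programs or polyhedra.

## 1. Introduction

The games studied here are specified by nonempty finite sets of types $R,S$, nonempty finite sets of moves $I,J$, and real payoffs $a^{rs}_{ij}$. Write $P$ and $Q$ for the sets of probability vectors on $R$ and $S$. Types $r$ and $s$ are drawn independently, with commonly known laws $p\in P$ and $q\in Q$. Player 1 learns $r$ and picks $i$ with probability $x^r_i$. Player 2 learns $s$ and picks $j$ with probability $y^s_j$. Player 1 maximizes, and player 2 minimizes,

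$$M(x,y)=\sum_{r,s,i,j}p^rq^sa^{rs}_{ij}x^r_iy^s_j .$$

The minimax theorem [von Neumann, 1928], applied to the matrix game with pure strategy sets $I^R$ and $J^S$, gives

$$\max_x\min_y M(x,y)=\min_y\max_x M(x,y).$$

This number is the value $V(p,q)$. No other cited result is used in the proofs.

The concavity of $V$ in $p$ and its convexity in $q$ go back to *Aumann/Maschler* [1967]. *Ponssard/Sorin* [1980] added that $V$ is piecewise bilinear. The difficulty is to find a single partition of $P$ that serves for every $q$, and they approach it through the faces of the feasible set of a linear program.

The aim of this note is a simpler argument. We perturb an optimal strategy while preserving its zero entries and the opponent's ties. Such a perturbation is reversible and changes the guaranteed payoff linearly, so by concavity the value changes linearly too. The perturbations lie in finitely many linear subspaces that do not depend on $q$, and these subspaces give the partition.

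Section 2 rewrites the maxmin. Section 3 proves the theorem and compares the proof with earlier arguments. Section 4 draws two consequences, and section 5 works out an example.

## 2. The Maxmin Formulation

As in *Ponssard/Sorin* [1980], we describe a strategy of player 1 by the joint law of his type and his move. For $\alpha\in\mathbf R^{R\times I}$ put

$$\pi(\alpha)=\Big(\sum_i\alpha^r_i\Big)_{r\in R},\qquad u^s_j(\alpha)=\sum_{r,i}a^{rs}_{ij}\alpha^r_i,\qquad g(\alpha,q)=\sum_s q^s\min_j u^s_j(\alpha).$$

*Lemma:* For all $p\in P$ and $q\in Q$,

$$V(p,q)=\max\{g(\alpha,q)\mid \alpha\ge 0,\ \pi(\alpha)=p\}, \tag{1}$$

and $V(\cdot,q)$ is concave.

*Proof:* As $x$ varies, the array $\alpha^r_i=p^rx^r_i$ runs over exactly the feasible set of (1). The payoff is $\sum_s q^s\sum_j y^s_ju^s_j(\alpha)$, whose minimum over $y$ is $g(\alpha,q)$. This gives (1).

Let $\alpha',\alpha''$ be optimal at $p',p''$, and let $\lambda\in[0,1]$. Then $\lambda\alpha'+(1-\lambda)\alpha''$ is feasible at $\lambda p'+(1-\lambda)p''$. Since $g(\cdot,q)$ is concave, it yields at least $\lambda V(p',q)+(1-\lambda)V(p'',q)$. ∎

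## 3. The Theorem

*Definition:* A *convex polyhedron* is the solution set of finitely many affine equations and inequalities, strict or not. A function on $P\times Q$ is *piecewise bilinear* if there are finite partitions of $P$ and $Q$ into convex polyhedra such that, on each product $C\times D$ of two pieces, it is affine in each variable separately.

Remark 1 below shows that closed pieces and bilinear forms may be used instead.

*Theorem* [Ponssard/Sorin, 1980]: For every game of section 1, $V$ is concave in $p$, convex in $q$, and piecewise bilinear on $P\times Q$.

*Proof:*

*The partition.* Let $F$ be the finite set of linear forms on $\mathbf R^{R\times I}$ consisting of the coordinates $\alpha^r_i$ and the differences $u^s_j-u^s_k$, $j\ne k$. For $T\subset F$, let $L_T$ be the subspace on which all forms in $T$ vanish.

Each $\pi(L_T)$ is a linear subspace of $\mathbf R^R$, so it is the common zero set of finitely many linear forms. Choose such forms for every $T$. Put two points of $P$ in the same *cell* when each chosen form has the same sign ($+$, $0$ or $-$) at both. The cells are a finite partition of $P$ into convex polyhedra, they do not depend on $q$, and

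$$\text{a cell that meets }\pi(L_T)\text{ is contained in }\pi(L_T). \tag{2}$$

*The perturbation.* Fix $q$ and two points $p',p''$ of one cell, and put $d=p''-p'$. Let $p$ be any point of the segment $[p',p'']$. Take $\alpha$ optimal in (1) at $p$, and let $T$ consist of the forms in $F$ that vanish at $\alpha$. Then $p=\pi(\alpha)$ lies in $\pi(L_T)$, and by (2) so do $p'$ and $p''$. Hence $d=\pi(h)$ for some $h\in L_T$.

For small $|t|$, every form in $F$ has the same sign at $\alpha+th$ as at $\alpha$: those in $T$ stay zero, and the others are nonzero at $\alpha$. In particular $\alpha+th\ge0$, so $p+td=\pi(\alpha+th)$ lies in $P$. Also, for each $s$, a move $j(s)$ minimizing $u^s_j(\alpha)$ still minimizes $u^s_j(\alpha+th)$. With $c=\sum_s q^su^s_{j(s)}(h)$, formula (1) gives

$$V(p+td,q)\ \ge\ g(\alpha+th,q)\ =\ V(p,q)+ct. \tag{3}$$

Concavity, followed by (3) at $-t$, gives the reverse inequality:

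$$V(p+td,q)\ \le\ 2V(p,q)-V(p-td,q)\ \le\ V(p,q)+ct.$$

As $p$ was arbitrary in $[p',p'']$, the function $\lambda\mapsto V(p'+\lambda d,q)$ is affine near every point of $[0,1]$. Its second derivative vanishes there, so it is affine on $[0,1]$. Thus $V(\cdot,q)$ is affine on each cell, for every $q$. It is concave by the Lemma.

*The other player.* Exchanging the players and changing the sign of the payoffs gives a game of the same class, with value $-V$. Hence $V$ is convex in $q$, and $Q$ has a finite partition into convex polyhedra on each of which $V(p,\cdot)$ is affine for every $p$. On a product of two cells, $V$ is therefore affine in each variable. ∎

*Remark 1 (conventions):* On a product $C\times D$ of cells, $V$ is the restriction of a bilinear form. To see this, choose maximal linearly independent families $(p_m)$ in $C$ and $(q_n)$ in $D$. There are linear forms $\lambda_m,\mu_n$ with $p=\sum_m\lambda_m(p)p_m$ on $C$ and $q=\sum_n\mu_n(q)q_n$ on $D$. Summing coordinates shows that these are affine combinations, so

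$$V(p,q)=\sum_{m,n}\lambda_m(p)\mu_n(q)V(p_m,q_n)\qquad\text{on }C\times D. \tag{4}$$

Replacing $(p,q)$ by $(p',q')$ changes each $M(x,y)$, and hence $V$, by at most $\max|a^{rs}_{ij}|\,(\|p-p'\|_1+\|q-q'\|_1)$. So $V$ is continuous and (4) extends to $\bar C\times\bar D$. The closures of the cells of full dimension are closed polyhedra that cover the simplex and have disjoint relative interiors. The theorem thus also holds for subdivisions into closed polyhedra.

*Remark 2 (what is borrowed):* The Lemma is essentially that of *Ponssard/Sorin* [1980], and the subspaces $L_T$ are analogous to their $B_T$. Moving in both directions along the active constraints is the textbook device for producing basic solutions of a linear program. The contribution here is to use the *images* $\pi(L_T)$ and let concavity finish the argument.

Ponssard and Sorin instead collect the objective vectors orthogonal to some nonzero $B_T$ into a set $\tilde Q^*$, treat it as finite, and build a partition by joining its points. That step needs amendment when $|S|\ge3$. For instance, take $|R|=|J|=1$ and $|S|=3$, with two moves paying $(0,0,0)$ and $(1,-1,0)$ against the three types. Then $V=\max(0,q^1-q^2)$, and $\tilde Q^*$ contains the whole segment $q^1=q^2$. The proof above has no such step.

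*Remark 3 (other routes):* The original is the only published proof of this theorem that I know. It can, however, be derived from standard polyhedral theory in at least three ways.

- *Optimal bases*, as in the basis decomposition theorem [Walkup/Wets, 1969]. This requires putting the problem in linear programming form and proving that optimal bases exist, degenerate cases included.
- *Projections of faces*, as for fiber polytopes [Billera/Sturmfels, 1992]. In game terms, one fixes supports and best replies as for bimatrix equilibria [see *von Stengel*, 2021] and then projects onto the priors. This requires the theorem that a linear image of a polyhedron is a polyhedron.
- *Edge directions*, where the objective space is cut by the hyperplanes orthogonal to the edges [Onn/Rothblum, 2004; Michini/Wang, 2026]. This requires that optima are attained at vertices and that optimality can be tested along edges.

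The present proof needs none of these results and does not reprove them. In their place it uses only that a linear image of a subspace is a subspace, and so is defined by linear equations. Degenerate games and boundary priors need no separate treatment.

## 4. Application

### 4.1 Optimal Strategies

For fixed $q$, player 2 has the same set of optimal strategies at all points of a cell $C$ of $P$.

Indeed, let $y$ be optimal at $(p,q)$ with $p\in C$, and put

$$W(p')=\sum_r p'^{\,r}\max_i\sum_{s,j}q^sa^{rs}_{ij}y^s_j .$$

Then $W\ge V(\cdot,q)$ on $P$, with equality exactly where $y$ is optimal. For $p'\in C$ and $d=p'-p$, the proof of the theorem shows that $t\mapsto W(p+td)-V(p+td,q)$ is affine on some interval $[-\varepsilon,1]$ with $\varepsilon>0$. It is nonnegative and vanishes at $0$, so it vanishes at $1$. The corresponding statement for player 1 follows by symmetry.

### 4.2 Computation of the Value

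Equations for the subspaces $\pi(L_T)$ can be found by Gaussian elimination, so the partitions are known before any game is solved. By (4), finitely many values then determine $V$. No claim of efficiency is made: there are exponentially many sets $T$, and some cuts may be superfluous.

## 5. An Example

We apply the construction to the example of *Ponssard/Sorin* [1980]. Each player has two types and two moves, and the matrices $A^{rs}=(a^{rs}_{ij})$ are

$$A^{11}=A^{12}=A^{22}=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad A^{21}=\begin{pmatrix}0&0\\1&2\end{pmatrix}.$$

Only the images $\pi(L_T)$ that are lines matter, since the plane needs no equation and $\{0\}$ can be defined by the two coordinates.

Write $\xi=\alpha^1_2$ and $\eta=\alpha^2_2$. Up to scalar factors, $F$ consists of the four coordinates, $2\xi-\eta$ and $\xi+\eta$. If $T$ omits $\alpha^1_1$ or $\alpha^2_1$, then $\pi(L_T)$ contains a coordinate axis. Otherwise $\pi=(\xi,\eta)$ on $L_T$. The possible lines are thus the axes, $2p^1=p^2$ and $p^1+p^2=0$. They cut $P$ at $p^1=0,\ 1/3,\ 1$.

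For player 2, with $\beta^s_j=q^sy^s_j$, the forms are the four coordinates, $w=\beta^1_1-\beta^1_2+\beta^2_1-\beta^2_2$, and $w+3\beta^1_2$. Each subspace can be defined by some coordinates and at most one of the last two forms. It is therefore spanned by unit vectors, or by solutions of that one equation with two nonzero entries. Their marginals are multiples of $(1,0)$, $(0,1)$, $(1,\pm1)$ or $(1,\pm2)$. Hence $Q$ is cut at $q^1=0,\ 1/3,\ 1/2,\ 1$.

It remains to evaluate $V$ on this grid. In (1) we maximize

$$q^1\min(\xi+\eta,\ 2\eta-\xi)-q^2(\xi+\eta),\qquad 0\le\xi\le p^1,\quad 0\le\eta\le p^2 .$$

This expression is at most $(2q^1-1)(\xi+\eta)$ and vanishes at $\xi=\eta=0$, so $V=0$ for $q^1\le1/2$. For $q^1=1$, its maxima at $p^1=0,\ 1/3,\ 1$ are $1,\ 1,\ 0$. Bilinear interpolation gives

$$V(p,q)=\max(0,\ 2q^1-1)\cdot\min\big(1,\ \tfrac32(1-p^1)\big).$$

This agrees with the values found by Ponssard and Sorin, and no candidate function had to be guessed.

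## References

- *Aumann, R.J., and M. Maschler*: Repeated Games with Incomplete Information: a Survey of Recent Results. Report ST-116 to the U.S. Arms Control and Disarmament Agency, Chapter III, Mathematica, Princeton, 1967.
- *Billera, L.J., and B. Sturmfels*: Fiber Polytopes. Annals of Mathematics 135, 1992, 527–549.
- *Michini, C., and Y. Wang*: Polyhedral Structures for Parametric Linear Programs. arXiv:2612.23316, 2026.
- *von Neumann, J.*: Zur Theorie der Gesellschaftsspiele. Mathematische Annalen 100, 1928, 295–320.
- *Onn, S., and U.G. Rothblum*: Convex Combinatorial Optimization. Discrete & Computational Geometry 32, 2004, 549–566.
- *Ponssard, J.-P., and S. Sorin*: The LP Formulation of Finite Zero-Sum Games with Incomplete Information. International Journal of Game Theory 9, 1980, 99–105.
- *von Stengel, B.*: Finding Nash Equilibria of Two-Player Games. arXiv:2102.04580, 2021.
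- *Walkup, D.W., and R.J.-B. Wets*: Lifting Projections of Convex Polyhedra. Pacific Journal of Mathematics 28, 1969, 465–475.
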